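# A BORSUK-ULAM METHOD FOR STOCHASTIC ROOT FINDING WITH AN UNKNOWN GAIN FIELD

Claude

*Autonomous unpublished manuscript*

Let $f$ map the unit ball of $\mathbb R^k$ into $\mathbb R^k$, and let unbiased measurements of $f$ with bounded second moments be available. The Robbins-Monro procedure with gain matrix $K(x)$ finds the root $\theta$ if $(x-\theta)^\top K(x)f(x)\ge\mu\|x-\theta\|^2$, but the experimenter has to know $K$. We show that one further inequality, on the boundary of the ball, makes this knowledge unnecessary. If any one of $M$ given continuous gain fields is suitable, and $\mu$ and the moment bound are known, then the expected cost $\sum_{i\le n}\|X_i-\theta\|^2$ can be held to order $\log M+k\log(n+1)$, even for discontinuous $f$. Without the boundary inequality, or with one more equation than unknowns, the cost can be of order $M$ for $M=2^{k-1}$. For an unknown constant gain, a rank-one recursion is minimax up to an absolute factor, provided the moment bound is at least $18\mu^2$. A version of the recursion requiring no knowledge of $f$ makes the mean of the design points asymptotically efficient, under standard error conditions. This holds for every continuous $f$ that has a single root, interior and regular, and whose values at antipodal boundary points never have the same direction.

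*AMS subject classifications.* Primary 62L20; secondary 62L05, 62C20.

*Key words and phrases.* Stochastic approximation, Blum's condition, Borsuk-Ulam theorem, minimax cost, averaging.

## 1. Introduction

We study the problem of Robbins and Monro (1951) in $k$ dimensions. An experimenter chooses levels $X_1,X_2,\dots$ in a ball $\Omega$, which we scale to be the unit ball. At each level a response $Y_n\in\mathbb R^k$ with conditional mean $f(X_n)$ is observed. The root $\theta$ of $f$ is to be estimated. When the levels are treatments or machine settings, each wrong level also does harm, and following Lai and Robbins (1979) we measure this by the cost

$$C_n=E\sum_{i=1}^n\|X_i-\theta\|^2 .$$

The mean $\bar X_n$ of the levels satisfies $E\|\bar X_n-\theta\|^2\le C_n/n$.

Blum's (1954) procedure, with a matrix gain inserted and with projection onto $\Omega$ understood, is

$$X_{n+1}=X_n-a_nK(X_n)Y_n. \tag{1.1}$$

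For bounded $K$ and suitable $a_n$, its cost is $O(\log n)$ provided that

$$(x-\theta)^\top K(x)f(x)\ge\mu\|x-\theta\|^2,\qquad x\in\Omega. \tag{1.2}$$

This condition asks for no smoothness of $f$. The difficulty lies in supplying $K$. When $k=1$ only a sign is needed. In $k$ dimensions, the maps $f(x)=(\pm x_1,\dots,\pm x_k)^\top$ already require $2^k$ different gains, so trying candidates in turn is impractical.

Ruppert (1985) avoided this difficulty by estimating the derivative of $f$ from finite differences and descending $\|f\|^2$. His procedure is asymptotically efficient. It needs two derivatives of $f$, and $\|f\|^2$ must have no critical point other than $\theta$. As he points out, Blum's procedure can succeed where his does not. Both sets of assumptions can also fail at once. Let $k=2$, let $R(\alpha)$ be rotation through the angle $\alpha$, and put

$$f(x)=g(\|x\|^2)\,R(2\pi\|x\|^2)\,x, \tag{1.3}$$

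where $g$ is smooth and positive and $rg(r^2)$ is not monotone on $[0,1]$. Then $\|f\|^2$ has a circle of critical points, and no constant $K$ satisfies (1.2). The field $K(x)=R(-2\pi\|x\|^2)$ does satisfy it, but the experimenter would hardly know that.

We ask what can be done when a suitable gain is only known to exist. We add to (1.2) the boundary condition

$$\tfrac12\,x^\top\{K(x)+K(-x)\}f(x)\ge\mu,\qquad\|x\|=1, \tag{1.4}$$

and obtain three results.

First, let $K_1,\dots,K_M$ be arbitrary continuous gain fields of norm at most 1, one of which satisfies (1.2) and (1.4). Given $\mu$ and a second moment bound, ignorance of the right one adds only a multiple of $\log M$ to our bound on the cost (Theorem 3.1). Thus exponentially many procedures of the form (1.1) can be combined, although all but one of them may diverge. The bound involves the size of the family of gains and no measure of the complexity of $f$. If (1.4) is dropped, or if there are $k+1$ responses, no such bound holds (Theorem 5.2).

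Second, when $K$ is an unknown constant matrix there is a simple recursion. Apart from the initial values and the treatment of the boundary, it is

$$X_{n+1}=\bar X_n-\lambda A_n^{-1}\bar Y_n,\qquad A_n=A_{n-1}+\eta\,Y_n(X_n-\bar X_n)^\top . \tag{1.5}$$

This resembles a Newton-Raphson step from the mean of the data, but $f$ need have no derivative for $A_n$ to estimate. If $E\|Y_n\|^2\le B^2$ and $v=B^2/\mu^2$, the cost is at most $12v\{k+\log(1+n/v)\}$. For $v\ge18$ the recursion is minimax up to an absolute factor, for all $k$ and $n$ (Corollary 3.3 and Theorem 5.1). Not knowing the $k^2$ entries of $K$ therefore costs an amount of order $kv$, paid once.

Third, we apply (1.5) to polynomial features of $x$, with step sizes that do not depend on $f$. Suppose $f$ is continuous, its only root is interior and regular, and $f(x)$ and $f(-x)$ never have the same direction on the boundary. Under the usual conditions on the errors, $\bar X_n$ then has the same limit law as Ruppert's estimator (Theorem 3.4). The flow of $f$ may be unstable, and $\|f\|^2$ may have any number of local minima. Example (1.3) is covered.

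The procedures share one principle. Each maintains a vector field $G_n$ that is meant to make an acute angle with $f$, and takes the next observation at a zero of $G_n$. The Borsuk-Ulam theorem provides the zero. At that point the inner product of $G_n$ with the response vanishes, whatever the response is. A field that really makes an acute angle with $f$ has a positive expected inner product there, unless the point is close to $\theta$. So if $G_n$ is updated to do nearly as well as every fixed field, most observations must fall near $\theta$.

There are limitations. Our bounds count observations. A step of (1.5) requires one linear system, but for nonlinear fields the zero may be expensive to compute. Theorem 3.4 concerns a fixed $f$ and is not uniform. Its boundary condition does not follow from Ruppert's assumptions, so it does not contain his theorem.

We close the introduction with related work. Wei (1987) obtained asymptotic efficiency for both estimation and cost from a finite-difference estimate of the derivative, and Spall (2000) used simultaneous perturbations to estimate it. The averaging method of Ruppert (1988) and Polyak and Juditsky (1992) needs no such estimate, but it assumes that the underlying recursion is stable. In adaptive control, an unknown direction is classically handled by searching through gains (Nussbaum, 1983; Mårtensson, 1985). Recursion (1.5) is related to iterated least squares (Lai and Robbins, 1982) and to the gradient self-tuning regulator, both devised for linear models. For the latter, Becker, Kumar and Wei (1985) exploited the orthogonality of the update to the current estimate, which is also at work here.

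The device of acting at a zero or fixed point of the current test function comes from sequential prediction. It underlies defensive forecasting, including its kernel form (Vovk, Nouretdinov, Takemura and Shafer, 2005), deterministic calibration (Kakade and Foster, 2008), and the regret bounds of Gordon, Greenwald and Marks (2008). Perdomo (2025) applies it when outcomes depend on the forecast, and Zhang et al. (2025) apply it to nonmonotone variational inequalities. Those results concern calibration, regret, or solutions in an averaged sense. They rest on fixed points of self-maps, which in root finding amounts to knowing the direction of $f$ on the boundary. The use of odd fields removes that requirement. To our knowledge, the resulting cost bounds and the efficiency theorem are new. We also borrow the gradient inequality of Zinkevich (2003) and the factor $1+s+s^2/2$ of Catoni (2012).

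## 2. Notation and assumptions

The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert norm of a vector and the operator norm of a linear map. The Hilbert-Schmidt norm is $\|\cdot\|_2$. The ball $\Omega$ is closed, and $\theta\in\Omega$.

A *model* is a measurable family of laws of $Y(x)$, $x\in\Omega$, with $EY(x)=f(x)$. Given the past and the choice of $X_n$, the response $Y_n$ has the law of $Y(X_n)$. We write $E_n$ for the corresponding conditional expectation.

An observation on the boundary will carry a weight $t\in[0,1]$, so our procedures choose points $U_n=(t_n,X_n)$ of

$$\mathcal U=(\{1\}\times\Omega)\cup([0,1]\times\partial\Omega).$$

For $u=(t,x)\in\mathcal U$ put $\delta(u)=t\|x-\theta\|^2+1-t$. Then

$$\tfrac14\|x-\theta\|^2\le\|x-t\theta\|^2\le\delta(u). \tag{2.1}$$

The first inequality holds because $\|x-t\theta\|\ge1-t$, and the second holds by convexity.

Call a field $G:\mathcal U\to\mathbb R^k$ *admissible* if it is continuous and $G(0,-x)=-G(0,x)$. The Borsuk-Ulam theorem states that a continuous map from a closed ball of $\mathbb R^k$ into $\mathbb R^k$ has a zero if it is odd on the boundary (Matoušek, 2003, Theorem 2.1.1). The map $(t,x)\mapsto(2-t)x$ identifies $\mathcal U$ with the ball of radius 2. Hence *every admissible field has a zero*. Below, any measurable choice of zero is allowed, for instance the lexicographically smallest.

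The assumptions on the model are as follows.

**F1.** (i) $E\{a^\top Y(x)\}^2\le b^2$ for all $x$ and all unit vectors $a$.

(ii) $E\|Y(x)\|^2\le B^2$ for all $x$.

**F2.** $K$ is a continuous field of $k\times k$ matrices on $\Omega$ with $\|K(x)\|\le1$, and (1.2) and (1.4) hold with $\mu>0$.

**F3.** (i) $f$ is continuous, its only zero in $\Omega$ is $\theta$, and $\|\theta\|<1$.

(ii) The root is *regular*: $f(x)=D(x-\theta)+O(\|x-\theta\|^2)$ with $D$ nonsingular.

(iii) For no $x\in\partial\Omega$ is $f(-x)$ a positive multiple of $f(x)$.

**F4.** $\operatorname{Var}Y(x)\to S$ as $x\to\theta$, and the variables $\|Y(x)\|^2$, $x\in\Omega$, are uniformly integrable.

Write $v_0=b^2/\mu^2$ and $v=B^2/\mu^2$. The first procedure combines a list of gains.

**A1.** Continuous fields $K_1,\dots,K_M$ with $\|K_j(x)\|\le1$ are given. Let $\pi$ be the uniform distribution of $\omega=(j,\vartheta)$ on $\{1,\dots,M\}\times\{\|\vartheta\|\le2\}$. Define

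$$G_\omega(t,x)=tK_j(x)^\top(x-\vartheta)+\tfrac12(1-t)\{K_j(x)+K_j(-x)\}^\top x .$$

Let $\eta=\mu/(3b^2)$ and $L_0=1$. Take $U_n$ to be a zero of the admissible field $\int L_{n-1}(\omega)G_\omega\,\pi(d\omega)$, and set

$$L_n(\omega)=L_{n-1}(\omega)\,\frac{1+s+s^2/2}{1+\eta^2b^2\|G_\omega(U_n)\|^2},\qquad s=\eta\,G_\omega(U_n)^\top Y_n .$$

The second procedure is the full form of (1.5).

**A2.** Let $\phi$ be a continuous map from $\Omega$ into the unit ball of a separable Hilbert space $\mathbb H$. Extend it to $\mathcal U$ by

$$\phi(t,x)=t\phi(x)+\tfrac12(1-t)\{\phi(x)-\phi(-x)\}.$$

Start from $N_0>0$, $m_0=0$, $y_0=0$ and a bounded linear map $A_0:\mathbb H\to\mathbb R^k$. Choose $U_n$ to satisfy

$$A_{n-1}d_n+\lambda_nt_ny_{n-1}=0,\qquad\text{where }d_n=\phi(U_n)-t_nm_{n-1}. \tag{2.2}$$

The left side is an admissible field of $U_n$, so a solution exists. Then put

$$N_n=N_{n-1}+t_n^2,\qquad w_n=N_{n-1}/N_n,$$

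$$m_n=w_nm_{n-1}+t_n\phi(U_n)/N_n,\qquad y_n=w_ny_{n-1}+t_nY_n/N_n,$$

$$A_n=\Pi(A_{n-1}+\eta_nw_nY_nd_n^\top).$$

Two choices of the remaining quantities will be used.

**A3.** $N_0=v$, $\lambda_n=2/\mu$, $\eta_n=\mu/(2B^2)$, and $\Pi$ is the identity.

**A4.** $N_0=1$, $A_0=0$, $\lambda_n=N_{n-1}^\gamma$ and $\eta_n=n^{-\gamma/2}$, where $0<\gamma\le1/4$. Also $\Pi(A)=A/\max(1,\|A\|_2)$.

We write $z(u)=\phi(u)-t\phi(\theta)$. The *linear features* are $\phi(x)=x$, for which $z(u)=x-t\theta$. The *polynomial features* are $\phi(x)=(2^{-j}x^{\otimes j})_{j\ge1}$, with inner product $x^\top x'/(4-x^\top x')$. They are 1-Lipschitz because $\sum j^24^{-j}<1$, and the first block of $z(u)$ is $(x-t\theta)/2$. For them, therefore,

$$\tfrac1{16}\|x-\theta\|^2\le\|z(u)\|^2\le\delta(u). \tag{2.3}$$

REMARKS ON THE ASSUMPTIONS. F2 allows $f$ to be discontinuous, even at $\theta$. If $\|f(x)\|\le L\|x-\theta\|$, then changing $K$ uniformly by at most $\mu/(4L)$ preserves (1.2) and (1.4) with $\mu/2$ in place of $\mu$. An infinite family of gains can then be replaced by a finite net, and $\log M$ becomes its metric entropy at a scale that does not depend on $n$.

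Under the same growth bound, and for constant $K$, (1.2) implies (1.4) with $\mu/2$ whenever $\|\theta\|\le\mu/(8L)$. Thus, if Blum's inequality and the growth bound hold on all of $\mathbb R^k$, the boundary condition can be met by working in a large enough ball.

With linear features, (2.2) is solved explicitly. If $A_{n-1}$ is invertible, put $x^*=m_{n-1}-\lambda_nA_{n-1}^{-1}y_{n-1}$ and $U_n=(1,x^*)/\max(1,\|x^*\|)$. Otherwise take $t_n=0$ and let $X_n$ be a unit null vector of $A_{n-1}$.

## 3. Theorems

**THEOREM 3.1.** *Assume* F1(i) *with $b\ge2\mu$, and* A1. *If* F2 *holds for at least one of $K_1,\dots,K_M$, then for all $n$*

$$C_n\le24\,v_0\Big\{\log M+k+k\log\Big(1+\frac n{kv_0}\Big)\Big\}.$$

**THEOREM 3.2.** *Assume* F1(ii), A2 *and* A3. *Suppose some linear map $W:\mathbb H\to\mathbb R^k$ with $\|W\|\le1$ satisfies*

$$f(x)^\top Wz(u)\ge\mu\|z(u)\|^2,\qquad u=(t,x)\in\mathcal U. \tag{3.1}$$

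*Then for all $n$*

$$E\sum_{i=1}^n\|z(U_i)\|^2\le v\{1+2\|W-A_0\|_2^2+2\log(1+n/v)\}.$$

**COROLLARY 3.3.** *Assume* F1(ii), A2 *and* A3, *with $A_0=0$.*

(i) *If the features are linear and* F2 *holds for some constant matrix $K$, then*
$$C_n\le12\min\{n,\ v[k+\log(1+n/v)]\}.$$

(ii) *If the features are polynomial and* F3 *holds, then there is $\mu_0>0$, depending on $f$, such that $C_n=O(\log n)$ whenever the procedure is run with $\mu\le\mu_0$.*

**THEOREM 3.4.** *Assume* F3, F4, A2 *and* A4, *with polynomial features. Then $C_n=O(n^\gamma)$, and $\bar X_n=n^{-1}\sum_{i\le n}X_i$ satisfies*

$$n^{1/2}(\bar X_n-\theta)\to_{\mathcal L}N(0,\,D^{-1}SD^{-\top}).$$

In each statement $n$ is the total number of observations.

## 4. Proofs

PROOF OF THEOREM 3.1. By convexity,

$$\|G_\omega(t,x)\|^2\le t\|x-\vartheta\|^2+1-t\le9. \tag{4.1}$$

Fix $\omega$ and $i$. Put

$$s=\eta G_\omega(U_i)^\top Y_i,\qquad \tau=\eta^2b^2\|G_\omega(U_i)\|^2,\qquad q=L_i(\omega)/L_{i-1}(\omega)>0 .$$

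By F1(i) and (4.1), $E_is^2\le\tau\le\mu^2/b^2\le1/4$. Hence $E_is\ge-1/2$, and

$$E_iq\le\frac{1+E_is+\tau/2}{1+\tau}\le1+E_is=1+\eta G_\omega(U_i)^\top f(X_i).$$

Multiply by $L_{i-1}(\omega)$ and integrate with respect to $\pi$. The last term disappears by the choice of $U_i$. Thus $\int L_n\,d\pi$ is a supermartingale, and $E\log\int L_n\,d\pi\le0$.

Since $(1+s+s^2/2)(1-s+s^2/2)\ge1$, we have $\log(1+s+s^2/2)\ge s-s^2/2$. It follows that

$$E_i\log q\ge E_is-\tfrac32\tau .$$

For any probability measure $\nu$ with finite relative entropy $\mathrm{KL}(\nu\|\pi)$, Jensen's inequality gives

$$\int\log L_n\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int L_n\,d\pi .$$

Take expectations and use $3\eta b^2/2=\mu/2$ to obtain

$$E\sum_{i=1}^n\int\Big\{G_\omega(U_i)^\top f(X_i)-\frac\mu2\|G_\omega(U_i)\|^2\Big\}\,\nu(d\omega)\le\frac{\mathrm{KL}(\nu\|\pi)}\eta . \tag{4.2}$$

So far nothing has been assumed about $f$ beyond F1(i).

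Let $K_j$ satisfy F2. Let $\nu$ fix this $j$ and make $\vartheta$ uniform on the ball of radius $r\le1$ about $\theta$. Then $\mathrm{KL}(\nu\|\pi)=\log M+k\log(2/r)$. As $G_\omega$ is affine in $\vartheta$, F2 and (4.1) give

$$\int G_\omega(u)^\top f(x)\,d\nu\ge\mu\delta(u),\qquad\int\|G_\omega(u)\|^2\,d\nu\le\delta(u)+r^2 .$$

By (4.2),

$$E\sum_{i=1}^n\delta(U_i)\le nr^2+6v_0\{\log M+k\log(2/r)\}.$$

Choose $r^2=kv_0/(kv_0+n)$, note that $1+6\log2<6$, and apply (2.1). □

The other results rest on an identity for A2. Write $z_i=z(U_i)$ and

$$T_n=N_0\|\phi(\theta)\|^2+\sum_{i=1}^n\|z_i\|^2,\qquad Q_i=N_i\|y_i\|^2,$$

$$P_i=w_it_i^2\|y_{i-1}\|^2,\qquad V_i=(1-w_i)\|Y_i\|^2,\qquad H_i=w_i\|Y_i\|^2\|d_i\|^2 .$$

Unmarked sums run over $1\le i\le n$.

**LEMMA 4.1.** *Under* A2 *we have $\sum w_i\|d_i\|^2\le T_n$ and*

$$2w_iY_i^\top A_{i-1}d_i=\lambda_i(Q_{i-1}-Q_i+V_i-P_i). \tag{4.3}$$

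*For every bounded linear $W$,*

$$\sum Y_i^\top Wz_i=\sum w_iY_i^\top(W-A_{i-1})d_i+\frac12\sum\lambda_i(Q_{i-1}-Q_i+V_i-P_i)+\Delta_n, \tag{4.4}$$

*where $\Delta_n^2\le\|W\|^2\,T_n\,(Q_n+\sum P_i)$. Under* A3 *or* A4, *if $\Pi(W)=W$, then*

$$2w_iY_i^\top(W-A_{i-1})d_i\le\frac{\|A_{i-1}-W\|_2^2-\|A_i-W\|_2^2}{\eta_i}+\eta_iH_i. \tag{4.5}$$

PROOF. Suppose that $N_i\bar a_i=N_{i-1}\bar a_{i-1}+t_ia_i$. Then the pair

$$\big(N_i^{1/2}\bar a_i,\ \ w_i^{1/2}(a_i-t_i\bar a_{i-1})\big)$$

is obtained from $(N_{i-1}^{1/2}\bar a_{i-1},\,a_i)$ by a rotation with cosine $w_i^{1/2}$ and sine $t_iN_i^{-1/2}$. Hence, for two such sequences $a,c$ and any bilinear form $\beta$,

$$\beta(a_i,c_i)=N_i\beta(\bar a_i,\bar c_i)-N_{i-1}\beta(\bar a_{i-1},\bar c_{i-1})+w_i\beta(a_i-t_i\bar a_{i-1},\,c_i-t_i\bar c_{i-1}). \tag{4.6}$$

This applies to $Y_i$ with means $y_i$. It also applies to $z_i$ with means $\bar z_i=m_i-\phi(\theta)$, and then $z_i-t_i\bar z_{i-1}=d_i$.

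Taking $a=c=z$ and summing gives

$$T_n=N_n\|\bar z_n\|^2+\sum w_i\|d_i\|^2 . \tag{4.7}$$

Taking $a=c=Y$ gives $-2w_it_iY_i^\top y_{i-1}=Q_{i-1}-Q_i+V_i-P_i$. Together with (2.2), this is (4.3).

Taking $a=Y$, $c=z$ and $\beta(a,c)=a^\top Wc$ gives $\sum Y_i^\top Wz_i=\sum w_iY_i^\top Wd_i+\Delta_n$, where

$$\Delta_n=N_ny_n^\top W\bar z_n-\sum w_it_iy_{i-1}^\top Wd_i .$$

Now (4.4) follows from (4.3). The bound on $\Delta_n$ follows from (4.7) and the Cauchy-Schwarz inequality.

Finally, $\Pi$ is nonexpansive in $\|\cdot\|_2$. Expanding $\|A_{i-1}-W+\eta_iw_iY_id_i^\top\|_2^2$ gives (4.5). □

Since $w_i$ and $d_i$ are fixed before $Y_i$ is observed, F1(ii) gives

$$E\sum H_i\le B^2ET_n. \tag{4.8}$$

PROOF OF THEOREM 3.2. Here $\lambda$ and $\eta$ are constant, and $Q_0=0$. In (4.4) use (4.5) and

$$|\Delta_n|\le\frac\lambda2\Big(Q_n+\sum P_i\Big)+\frac{T_n}{2\lambda}.$$

The terms in $Q$ and $P$ cancel, leaving

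$$\sum Y_i^\top Wz_i\le\frac{\|W-A_0\|_2^2}{2\eta}+\frac\eta2\sum H_i+\frac\lambda2\sum V_i+\frac{T_n}{2\lambda}.$$

Let $Z=E\sum\|z_i\|^2$. It is finite, and $ET_n\le Z+v$. Also $\sum(1-w_i)\le\log(N_n/N_0)\le\log(1+n/v)$. Taking expectations and using (3.1), (4.8) and A3, we get

$$\mu Z\le\frac{B^2}\mu\big\{\|W-A_0\|_2^2+\log(1+n/v)\big\}+\frac\mu2(Z+v).$$

This rearranges to the assertion. □

**LEMMA 4.2.** *Under* F3, *with polynomial features,* (3.1) *holds for some $W$ with $\|W\|_2<\infty$ and some $\mu>0$.*

PROOF. Near $\partial\Omega$ define the odd field

$$h(x)=\frac{f(x)}{\|f(x)\|}-\frac{f(-x)}{\|f(-x)\|}.$$

By F3(iii), $h^\top f>0$ on a neighborhood of $\partial\Omega$. By F3(ii), $f(x)^\top D(x-\theta)\ge\frac12\|D(x-\theta)\|^2$ near $\theta$.

Join $D(x-\theta)$, $f(x)$ and $h(x)$ by a partition of unity, using the first and last only within these neighborhoods. This gives a continuous field $g_0$ that equals $D(x-\theta)$ near $\theta$, equals $h$ on $\partial\Omega$, and has $g_0^\top f>0$ except at $\theta$. By compactness there is $\mu>0$ such that

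$$g_0(x)^\top f(x)\ge2\mu\|x-\theta\|^2\ \text{ on }\Omega,\qquad h^\top f\ge2\mu\ \text{ on }\partial\Omega .$$

Write $g_0(x)=D(x-\theta)+\|x-\theta\|^2q(x)$, where $q$ is continuous. Replace $q$ by a sufficiently close uniform polynomial approximation. Since $f$ is bounded, we obtain a polynomial field $g$ with $g(\theta)=0$ such that

$$g(x)^\top f(x)\ge\mu\|x-\theta\|^2\ \text{ on }\Omega,\qquad\tfrac12\{g(x)-g(-x)\}^\top f(x)\ge\mu\ \text{ on }\partial\Omega .$$

We can write $g(x)=W\{\phi(x)-\phi(\theta)\}$, where $W$ involves finitely many coordinates. Then $Wz(u)=tg(x)+\frac12(1-t)\{g(x)-g(-x)\}$. So $f(x)^\top Wz(u)\ge\mu\delta(u)$, and (2.3) gives (3.1). □

PROOF OF COROLLARY 3.3. For (i), take $W=K^\top$, so that $\|W\|_2^2\le k$. By F2 and (2.1), $f(x)^\top Wz(u)\ge\mu\delta(u)\ge\mu\|z(u)\|^2$. Theorem 3.2 and (2.1) give $C_n\le4v\{1+2k+2\log(1+n/v)\}$. Trivially $C_n\le4n$ as well.

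For (ii), rescale the map of Lemma 4.2 to have norm 1, and apply Theorem 3.2 and (2.3). □

PROOF OF THEOREM 3.4. F4 implies F1(ii) for some $B$. Take $W$ and $\mu$ from Lemma 4.2. After multiplying both by a small positive number, we may assume that $\|W\|_2\le1$ and $\|W\|^2\le\mu/4$.

*Step 1: the cost.* We bound the three terms in (4.4).

The sequence $\eta_i$ decreases and $\|A_i-W\|_2\le2$. By (4.5), the first term is therefore at most $2/\eta_n+\frac12\sum\eta_iH_i$. For $i$ beyond some fixed $i_0$ we have $\eta_iB^2\le\mu/2$, and $T_{i_0}$ is bounded. So the first term has expectation at most

$$2n^{\gamma/2}+(\mu/4)ET_n+O(1).$$

For the second term, note that $t_iy_i=w_it_iy_{i-1}+(1-w_i)Y_i$. By convexity, $t_i^2\|y_i\|^2\le P_i+V_i$. Also $w_i\ge1/2$ and $\lambda_{i+1}-\lambda_i\le\gamma\lambda_it_i^2/N_{i-1}$. Consequently

$$(\lambda_{i+1}-\lambda_i)Q_i\le2\gamma\lambda_i(P_i+V_i)\le\tfrac12\lambda_i(P_i+V_i).$$

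Summation by parts gives

$$\sum\lambda_i(Q_{i-1}-Q_i)=\sum(\lambda_{i+1}-\lambda_i)Q_i-\lambda_{n+1}Q_n .$$

Since $\lambda_i\ge1$, the second term of (4.4) is at most $\sum\lambda_iV_i-\frac14(Q_n+\sum P_i)$. Here

$$E\sum\lambda_iV_i\le B^2E\sum N_i^{\gamma-1}(N_i-N_{i-1})\le B^2(n+1)^\gamma/\gamma .$$

The third term satisfies $|\Delta_n|\le\frac14(Q_n+\sum P_i)+(\mu/4)T_n$.

The terms in $Q$ and $P$ again cancel. Taking expectations and using (3.1), we find

$$\mu(ET_n-1)\le(\mu/2)ET_n+O(n^\gamma).$$

Thus $ET_n=O(n^\gamma)$, and $C_n=O(n^\gamma)$ by (2.3).

Let $J_n$ count the indices $i\le n$ with $t_i<1$. For these indices $\|X_i-\theta\|\ge1-\|\theta\|$, so $EJ_n=O(n^\gamma)$.

*Step 2: $Q_n\to0$ in probability.* Let $\ell=\lceil n^{1-\gamma/2}\rceil$, and call $n-\ell<i\le n$ the window. The event $J_n\le\ell/2$ has probability tending to 1, and we work on it. For large $n$, throughout the window,

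$$N_{i-1}\ge n/2\qquad\text{and}\qquad\lambda_i\ge(n/2)^\gamma .$$

By (2.2), $\lambda_i^2P_i=w_i\|A_{i-1}d_i\|^2\le w_i\|d_i\|^2$. Hence $\sum\lambda_i^2P_i\le T_n$. At least $\ell/2$ indices of the window have $t_i=1$, and for them $P_i=Q_{i-1}/N_i\ge Q_{i-1}/(n+1)$. So some index $I$ in the window satisfies

$$Q_{I-1}\le\frac{2(n+1)T_n}{\ell\,(n/2)^{2\gamma}}=O_p(n^{-\gamma/2}).$$

Next, (4.3) and (4.5) with $W=0$ give, on every sample path,

$$Q_i-Q_{i-1}\le V_i+\frac{\eta_iH_i}{\lambda_i}+\frac{\|A_{i-1}\|_2^2-\|A_i\|_2^2}{\eta_i\lambda_i}.$$

Sum this from $I$ to $n$. The first terms add to at most $2/n$ times the sum of $\|Y_i\|^2$ over the window, which is $O_p(n^{-\gamma/2})$. By (4.8), the second terms add to $O(n^{-3\gamma/2})\,O_p(n^\gamma)$.

In the third terms, $1/(\eta_i\lambda_i)$ is the product of an increasing sequence bounded by $n^{\gamma/2}$ and a nonincreasing one bounded by $(n/2)^{-\gamma}$. Its maximum and its total variation on the window are thus $O(n^{-\gamma/2})$. Since $\|A_i\|_2\le1$, summation by parts bounds the sum of these terms by $O(n^{-\gamma/2})$.

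We conclude that $Q_n=O_p(n^{-\gamma/2})$.

*Step 3: the limit law.* We have

$$\Big\|\sum t_iY_i\Big\|^2=N_nQ_n=o_p(n),\qquad E\Big\|\sum(1-t_i)Y_i\Big\|\le B\,EJ_n .$$

Hence $\sum Y_i=o_p(n^{1/2})$. Because $f$ is bounded, the remainder in F3(ii) is at most a constant times $\|x-\theta\|^2$ on all of $\Omega$. By Step 1 the remainders at $X_1,\dots,X_n$ add to $O_p(n^\gamma)$. With $\xi_i=Y_i-f(X_i)$, it follows that

$$n^{1/2}(\bar X_n-\theta)=-D^{-1}n^{-1/2}\sum\xi_i+o_p(1).$$

By Step 1, the fraction of the $X_i$ outside any neighborhood of $\theta$ tends to 0 in probability. F4 then gives $n^{-1}\sum E_i\xi_i\xi_i^\top\to S$ in probability, and it also gives the conditional Lindeberg condition. Under these two conditions $n^{-1/2}\sum\xi_i\to_{\mathcal L}N(0,S)$, by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). □

## 5. Efficiency and lower bounds

The covariance in Theorem 3.4 is that of the maximum likelihood estimator in the normal linear model with $D$ known (Ruppert, 1985, Section 5). We now turn to finite $n$. The bounds below apply to all procedures, including randomized ones.

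**THEOREM 5.1.** *Fix a procedure and a sample size $n$.*

(i) *If $v\ge18$, some model satisfying* F1(ii), *and* F2 *with a constant $K$, has*
$$C_n\ge\tfrac1{112}\min\{n,\ v[k+\log(1+n/v)]\}.$$

(ii) *If $v_0\ge18$, some model satisfying* F1(i), *and* F2 *with $K=I$, has*
$$C_n\ge\tfrac1{40}\,kv_0\log\{1+n/(kv_0)\}.$$

Part (i) matches Corollary 3.3(i). Part (ii) shows that the term of Theorem 3.1 that grows with $n$ is needed even when the gain is known. We do not claim that the term $\log M$ is optimal.

PROOF. Take $f(x)=2\mu O(x-\theta)$, with $O$ orthogonal and $\|\theta\|\le1/2$. Then F2 holds with $K=O^\top$, and $\|f\|\le3\mu$. We bound the average cost under two priors.

First let $O=I$, and let the errors be $N(0,\sigma^2I)$. Take $\sigma^2=B^2/(2k)$ for (i) and $\sigma^2=b^2/2$ for (ii), so that the respective moment bounds hold. Put $V=2k\sigma^2/\mu^2$, which equals $v$ in case (i) and $kv_0$ in case (ii). Whatever the design, the data are equivalent to independent $N(\theta,\sigma^2I/(4\mu^2))$ variables.

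Give the coordinates of $\theta$ independent densities $h^{-1}\cos^2\{\pi s/(2h)\}$ on $[-h,h]$, with $h=1/(2\sqrt k)$. Each has Fisher information $4\pi^2k$. By the van Trees inequality (Gill and Levit, 1995), the Bayes mean squared error of a coordinate is at least the reciprocal of the sum of the sample and prior informations. Therefore

$$E\|X_i-\theta\|^2\ge\frac1{8(i-1)/V+4\pi^2}\ge\frac V{40(V+i-1)}.$$

The average cost is thus at least $(V/40)\log(1+n/V)$. This proves (ii).

Next let $O$ have Haar distribution, and let $\theta$ be independent and uniform on the sphere of radius $1/2$. Let $Y(x)=f(x)/p$ with probability $p=9/v$, and let $Y(x)=0$ otherwise. Then F1(ii) holds. Call an observation informative in the first case, and condition on which observations are informative. With each informative observation, taken at $x_j$ say, reveal $x_j^\top\theta$ as well.

The revealed numbers determine all inner products among the vectors $x_j-\theta$. By invariance of Haar measure, the law of $O(x_j-\theta)$ given $\theta$ and the earlier data depends only on these inner products and on the earlier data. So the responses carry no information about $\theta$ beyond the revealed numbers.

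By induction, after $j$ informative observations, the component $\theta_j^\perp$ of $\theta$ orthogonal to $x_1,\dots,x_j$ is conditionally spherically symmetric in a space of dimension at least $k-j$. For $j<k$, the next revealed number removes at most a fraction $1/(k-j)$ of its expected squared length. Thus $E\|\theta_j^\perp\|^2\ge(1-j/k)/4$.

This component has conditional mean zero, and on average $(i-1)p$ informative observations precede $X_i$. Hence

$$E\|X_i-\theta\|^2\ge\tfrac14\{1-(i-1)p/k\}.$$

Summing over $i\le\min(n,\lceil k/p\rceil)$ gives an average cost of at least $\min(n,kv)/72$. The larger of this and $(v/40)\log(1+n/v)$ is at least the bound in (i). □

The last result shows that the two ingredients of the Borsuk-Ulam argument cannot be omitted.

**THEOREM 5.2.** *Let $k\ge2$, $M=2^{k-1}$, $b=B=3$ and $\mu=1/258$. Change the setting of Theorem 3.1 in either of these ways:*

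(i) *omit* (1.4);

(ii) *let $f$ have $k+1$ coordinates and let the gains be $k\times(k+1)$ matrices.*

*Then there are $M$ Lipschitz maps $f$, each with a suitable constant gain, for which the following holds. Even with error-free observations, for every procedure and every $n<M$, one of the maps has $C_n\ge n/128$.*

PROOF. For (i), write $x=(x',x_k)$. By comparison of volumes, the ball of radius $1/2$ in $\mathbb R^{k-1}$ contains $M$ points $\theta'$ at mutual distances at least $1/4$. For each of them put $\theta=(\theta',0)$ and

$$s=\min(1,\,64\|x'-\theta'\|^2),\qquad h=x_k+s(1-x_k),$$

$$f(x)=(x'-\theta'+h\theta',\ h),\qquad Ky=\tfrac12(y'-y_k\theta',\ y_k/129).$$

Then $f(\theta)=0$, $\|f\|\le3$ and $\|K\|\le1$. Since $x_kh\ge x_k^2-128\|x'-\theta'\|^2$,

$$2(x-\theta)^\top Kf(x)=\|x'-\theta'\|^2+x_kh/129\ge\|x-\theta\|^2/129,$$

so (1.2) holds. Outside the set $\|x'-\theta'\|<1/8$ we have $f(x)=(x',1)$, and these $M$ sets are disjoint.

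Run the procedure on the map $(x',1)$, and choose $\theta'$ independently and uniformly. With probability at least $1-i/M$, the first $i$ levels miss the set belonging to $\theta'$. In that case the true run has the same first $i$ levels, and $\|X_i-\theta\|\ge1/8$. The average cost is at least $\sum(1-i/M)/64\ge n/128$.

For (ii), choose $M$ points $\theta$ in $\mathbb R^k$ in the same way. Put

$$s=\min(1,\,64\|x-\theta\|^2),\qquad f(x)=(x-\theta+s\theta,\ s),\qquad K(y',y_{k+1})=\tfrac12(y'-y_{k+1}\theta).$$

Again $f(\theta)=0$, $\|f\|\le3$ and $\|K\|\le1$. Now $Kf(x)=(x-\theta)/2$, so both (1.2) and (1.4) hold. But $f(x)=(x,1)$ whenever $\|x-\theta\|\ge1/8$, and the same argument applies. □
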